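# Phase diagram of a noise-driven phase oscillator with slow positive event-triggered feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a noisy Adler oscillator whose frequency is raised at each event and relaxes on a timescale $\tau$. For every fixed positive drive, noise strength $D>0$ and feedback strength $0<a<1$, we determine the stationary interval statistics as $\tau\to\infty$. We first prove that the classical mean frequency of the oscillator without feedback has exactly one inflection point at positive drive. Hence there are at most three self-consistent states, and there is one cusp for each $D$. In the bistable region we obtain the switching times with their prefactors and show that the firing rate jumps at exactly one drive. The Fano factor converges, with two exceptions. At the cusp it grows linearly in $\tau$. It also diverges on a closed window strictly inside the bistable region, exponentially fast in the interior of that window. All leading constants are given. For every $0<a<1$, this yields anti-coherence resonance of the Fano factor on an interval of drives at which the noise-free system is excitable.

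## I. Introduction

Nerve cells, excitable lasers and some genetic circuits produce sequences of events, and each event can make the next one easier to produce. A minimal description is Adler's phase equation with noise, in which every completed cycle raises the frequency by an amount that decays on a timescale $\tau$. Kromer, Lindner and Schimansky-Geier [1] showed that this feedback can make the noise-free system bistable. With noise, they observed extended correlations of the interevent intervals (IEIs) and anti-coherence resonance, a maximum of variability at finite noise. Their theory for the rate replaces the feedback by its mean and solves a self-consistency equation. They left the noisy bistable regime aside.

In Ref. [2] the self-consistency equation was solved graphically, and up to three solutions were found. Simulations showed switching and giant Fano factors, which were interpreted by a two-state model with unspecified rates. For a related rotator, Franović et al. [3] found numerically a cusp, rare switching and a step in the mean feedback. Three questions remain from these studies. How many states can there be? Which state does the system select, and how long does each one last? Where does the variability become giant?

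Lindner and Nicola [4] noticed that a two-state process with Arrhenius rates has giant fluctuations when neither barrier exceeds twice the other. This criterion has been applied to neuron models with numerically determined barriers [5]. Interval correlations are understood for weak noise around a limit cycle [6]. Rigorous averaging theory gives exponential orders of switching times for other classes of slow-fast systems [7]. Prefactors have been studied for master equations [8] and for non-reversible diffusions [9,10]. We know of no result that answers the three questions for the present model.

Here we answer them in the limit of slow feedback, at arbitrary fixed noise strength. Theorem 1 determines the shape of the Stratonovich–Ambegaokar–Halperin frequency curve [11,12], and thereby the number of states. Theorem 2 gives the switching times and selects the state. Theorem 3 gives the asymptotic Fano factor at every parameter point, including the folds and the cusp. In particular, it derives the criterion of Ref. [4] from the equations of motion, without assuming a two-state reduction.

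Section II defines the model. Section III treats the mean IEI and the switching. Section IV states the results on variability, and Sec. V proves Theorem 3 by summing the correlations. Section VI contains the discussion. Estimates for a single interval and for long passages are proved in Appendices A and B.

## II. The model

The dynamics is

$$\dot\phi=\omega_0+\Delta\omega-\sin\phi+\sqrt{2D}\,\dot B,\qquad \tau\,\Delta\dot\omega=-\Delta\omega+2\pi a\sum_n\delta(t-t_n),\tag{1}$$

where $B$ is a standard Brownian motion. The phase takes values in $(-\infty,2\pi]$. An event $t_n$ occurs when it reaches $2\pi$, and it is then reset to $0$.

Throughout, $\omega_0>0$, $D>0$ and $0<a<1$ are fixed, and limits refer to $\tau\to\infty$ unless stated otherwise. Constants $C,c>0$ do not depend on $\tau$. We put $\varepsilon=1/\tau$ and $\kappa=2\pi a$.

Let $W_n\ge0$ be the value of $\Delta\omega$ just after event $n$, and let $T_n=t_{n+1}-t_n$. Then

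$$W_{n+1}=W_ne^{-\varepsilon T_n}+\varepsilon\kappa\tag{2}$$

is a Markov chain, with transition operator $P$. For a fixed noise path, raising $W_n$ shortens $T_n$ and raises $W_{n+1}$. Thus the chain is *monotone*: $P$ maps increasing functions to increasing functions. For large $\tau$ it has a unique invariant law $\mu$ (Appendix B).

For the stationary sequence, let $r=1/\mathbb ET_0$ be the firing rate, $C_v$ the coefficient of variation of $T_0$, and $\rho_n$ the correlation coefficient of $T_0$ and $T_n$. We use the standard expression [13] for the long-time Fano factor,

$$\mathcal F=C_v^2\Big(1+2\sum_{n\ge1}\rho_n\Big).\tag{3}$$

The *frozen oscillator* has a constant drive $F>0$ in place of $\omega_0+\Delta\omega$. Its IEI $T$ has mean $m(F)$ and variance $\sigma^2(F)$. Its mean frequency is $v(F)=2\pi/m(F)$.

## III. Mean interevent interval

### A. Shape of the frequency curve

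Put $z=1/D$ and $\nu=F/D$. Performing one integration in the classical formula for the mean first passage time [11,12] gives

$$v=\frac DJ,\qquad J=\int_0^\infty e^{L(y)-\nu y}dy,\qquad L(y)=\ln I_0\big(2z\sin\tfrac y2\big).\tag{4}$$

Expanding the Bessel function and integrating termwise gives

$$v=\frac FZ,\qquad Z=\nu J=\sum_{k\ge0}c_ku_k,\qquad u_k=\prod_{j=1}^k\frac1{F^2+j^2D^2},\tag{5}$$

where $\sum_kc_k\theta^k=(1-\theta)^{-1/2}$.

**Theorem 1.** *For every $D>0$ there is $F_c>0$ such that $v''>0$ on $(0,F_c)$, $v''<0$ on $(F_c,\infty)$, and $v'''(F_c)<0$. Moreover, $v'(0)<1$, $v'(\infty)=1$, and $0<vv'<F$ for all $F>0$.*

*Proof. Step 1: bounds on the curvature.* Let $K$ be a random integer with $\mathbb P(K=k)=c_ku_k/Z$. Put

$$x_j=\frac{\nu^2}{\nu^2+j^2},\qquad x=x_1,\qquad G=\sum_{j\le K}x_j,\qquad s=\mathbb EG.$$

Differentiating Eq. (5), with $\nu\partial_\nu x_j=2x_j(1-x_j)$, we find

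$$v'=\frac{1+2s}Z,\qquad \frac{F^2v''}v=6s+8s^2-4\,\mathbb E\Big(G^2+\sum_{j\le K}x_j^2\Big).\tag{6}$$

This gives $v'>0$, $v'(0)<1$ and $v'(\infty)=1$. Since $u_iu_ju_l\ge u_{i+j+l}$, we have $Z^3\ge\sum_k(2k+1)c_ku_k>Z(1+2s)$. Hence $vv'<F$.

Let $G_\infty=\sum_{j\ge1}x_j=(\pi\nu\coth\pi\nu-1)/2$. The quantity averaged in Eq. (6) lies between $2xG$ and $(G_\infty+x)G$. Therefore

$$\tfrac32+2s-G_\infty-x\ \le\ \frac{F^2v''}{4sv}\ \le\ \tfrac32+2s-2x.\tag{7}$$

For $\nu\le3/4$ we have $G_\infty\le\pi^2\nu^2/6<0.93$ and $x\le0.36$, so $v''>0$. As $\nu\to\infty$ we have $s\to0$ and $x\to1$, so $v''<0$. It remains to show that $v'''<0$ at every zero of $v''$. Fix such a zero. It satisfies

$$\nu>\tfrac34,\qquad 2x-\tfrac32\le2s\le G_\infty+x-\tfrac32.\tag{8}$$

*Step 2: a tail bound.* Let $Y$ have density $e^{L(y)-\nu y}/J$. Its mean is $\bar y=(1+2s)/\nu$. Put $\alpha=\nu-1/\bar y=2s\nu/(1+2s)$. We claim that

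$$\Psi(y):=\mathbb P(Y>y)-e^{-y/\bar y}<0\qquad\text{for }y\ge2\pi.\tag{9}$$

The function

$$\varrho(y)=e^{\nu y}\,\mathbb P(Y>y)=J^{-1}\int_0^\infty e^{L(y+u)-\nu u}du$$

is $2\pi$-periodic and satisfies $\varrho'=\nu\varrho-e^L/J$. At a maximum, $\varrho''\le0$ forces $L'\ge0$, so the maximum is attained in $[0,\pi]$. Also $\varrho<I_0(2z)$, because $\nu J>1$. Thus

$$\Lambda:=\max\ln\varrho<\min(\pi\nu,\,z^2,\,2z).$$

Periodicity gives $\ln\varrho(2\pi+u)\le\min(\nu u,\Lambda)$ for $u\ge0$. This is smaller than $\alpha(2\pi+u)$ for all such $u$, which is the claim (9), provided that

$$\Lambda<4\pi\nu s.\tag{10}$$

If $s\ge1/4$, Eq. (10) follows from $\Lambda<\pi\nu$. Suppose $s<1/4$, so that $s<x$. From $s\ge x\,\mathbb P(K\ge1)\ge xc_1u_1/(1+c_1u_1)$ we get

$$z^2\le\frac{2(1+\nu^2)s}{x-s}.\tag{11}$$

So Eq. (10) holds whenever $\nu+1/\nu\le2\pi(x-s)$. There are three ranges.

- Let $3/4<\nu\le6/5$. The function $G_\infty-x$ increases with $\nu$ and is below $0.8$ at $\nu=6/5$. Equation (8) gives $x-s>0.35$, and $\nu+1/\nu\le25/12<0.7\pi$.
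- Let $6/5\le\nu\le4$. The function $2\pi(x-\frac14)-\nu-1/\nu$ is concave there and exceeds $0.09$ at both endpoints.
- Let $\nu\ge4$. Then $x\ge16/17$. Equation (8) gives $s>1/6$, and Eq. (11) gives $z^2/\nu^2\le2s/[x(x-s)]<1$. Hence $\Lambda<2\nu<4\pi\nu s$.

This proves Eq. (9).

*Step 3: counting sign changes.* We use the method of Ref. [14]. The ratio $R=I_1/I_0$ is increasing, since $\ln I_0$ is convex. It is also concave on $(0,\infty)$. Indeed, $R''<0$ near $0$. At a first positive zero $\xi$ of $R''$, the equation $R'=1-R/\xi-R^2$ would give

$$R'''=-2(R-\xi R')/\xi^3-2R'^2<0,$$

which is impossible.

With $\xi=2z\sin(y/2)$ we have $4L''=(4z^2-\xi^2)R'(\xi)-\xi R(\xi)$. So $L'$ is strictly concave on $[0,\pi]$. Also $L'(0)=0$, and $L'\le0$ on $[\pi,2\pi]$. Consequently $L(y)-\alpha y$ decreases, increases and decreases on $[0,2\pi]$, where the middle stage may be absent.

The sign of $-\Psi'$ is that of $L(y)-\alpha y$ plus a constant. Hence $\Psi$ decreases, increases, decreases and increases on $[0,2\pi]$, again with possibly absent stages. Since $\Psi(0)=0$, Eq. (9) shows that $\{\Psi>0\}$ is an interval $(y_1,y_2)$. It is nonempty because $\int_0^\infty\Psi=0$.

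By Eq. (4), the condition $v''=0$ means $\mathbb EY^2=2\bar y^2$, that is, $\int_0^\infty y\Psi=0$. Therefore

$$\tfrac13\big(\mathbb EY^3-6\bar y^3\big)=\int_0^\infty(y-y_1)(y-y_2)\Psi(y)\,dy<0.$$

Finally,

$$J\,\partial_\nu^3(1/J)=\mathbb EY^3-6\bar y\,\mathbb EY^2+6\bar y^3=\mathbb EY^3-6\bar y^3<0.\qquad\square$$

### B. Self-consistent states

The self-consistency equation of Ref. [1] is $w=av(\omega_0+w)$. We call its solutions *roots*. With $F=\omega_0+w$ it reads $\omega_0=F-av(F)$. Define the *cusp* by

$$a_c=1/v'(F_c)\in(0,1),\qquad\omega_c=F_c-a_cv(F_c).$$

Theorem 1 gives a complete count.

- For $a\le a_c$ there is one root. It is simple, except at $(\omega_0,a)=(\omega_c,a_c)$, where it is triple.
- For $a>a_c$, the function $F-av(F)$ has one local maximum $\omega_+$ and one local minimum $\omega_->0$. There are three simple roots $w_1<w_2<w_3$ if $\omega_-<\omega_0<\omega_+$. At $\omega_0=\omega_\pm$ there are a simple and a double root. Otherwise there is one simple root.

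In every case $w_1$ denotes the smallest root. A subscript $i$ on $m$ or $\sigma$ means evaluation at $F=\omega_0+w_i$.

### C. Effective potential

Let $T$ be the frozen IEI at $F=\omega_0+w$, and put $X=\kappa-wT$. To leading order, one step of the chain from $w$ is $\varepsilon X$. Define

$$b(w)=\mathbb EX=m(F)[av(F)-w],\qquad\Phi(w,q)=\mathbb E\int_0^Xe^{qx}dx.$$

The distribution of $T$ is governed by the Hill operator

$$\mathcal H_F=-D\partial_\phi^2+\frac{(F-\sin\phi)^2}{4D}-\frac{\cos\phi}2.$$

Its lowest periodic eigenvalue satisfies

$$4D\lambda(F)=\min_{\|\vartheta\|_2=1}\big\|2D\vartheta'-(F-\sin\phi)\vartheta\big\|_2^2>0,\tag{12}$$

where the minimum is over $2\pi$-periodic functions. Let $\mathcal D_F(s)$ be the trace of the monodromy matrix of $\mathcal H_F\vartheta=s\vartheta$. It exceeds $2$ for $s<\lambda$ and equals $2$ at $s=\lambda$ [15].

**Lemma 1.** *For $w$ in a neighborhood of $[w_1,\infty)$, the equation $\Phi(w,p)=0$ has a unique solution $p(w)>-\lambda(F)/w$. It is smooth, and $p=-b/\Sigma$, where*

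$$\Sigma=\mathbb E\int_0^X\!\!\int_0^xe^{py}\,dy\,dx>0.$$

*Away from the roots, $p$ is the nonzero solution of*

$$2\pi ap+\frac{\pi F}D=\operatorname{arccosh}\frac{\mathcal D_F(-pw)}2.\tag{13}$$

*Proof.* For $s<\lambda$, the function $h(\phi)=\mathbb E_\phi e^{sT}$ is finite by the proof of Lemma 2 in Appendix A. It solves the backward equation, and $h(\phi-2\pi)=h(0)h(\phi)$ by periodicity. So $e^{(F\phi+\cos\phi)/2D}h$ is a Floquet solution of $\mathcal H_F\vartheta=s\vartheta$. Fixing the branch at $s=0$ gives

$$\ln\mathbb Ee^{sT}=\pi F/D-\operatorname{arccosh}[\mathcal D_F(s)/2].$$

The function $\Phi=(\mathbb Ee^{qX}-1)/q$ is smooth by Lemma 2. It has $\partial_q\Phi>0$ and tends to $+\infty$ as $q\to\infty$. Its limit as $q\downarrow-\lambda/w$ is negative exactly when $2aD\lambda<Fw$. We now verify this inequality.

Let $n(\phi)$ be the stationary density of the frozen phase modulo $2\pi$. It satisfies $(F-\sin\phi)n-Dn'=v/2\pi$. Taking $\vartheta=\sqrt n$ in Eq. (12) gives $4D\lambda\le Fv$, a form of the dissipation bound of Ref. [16]. Equation (12) also shows that $\sqrt{4D\lambda}$ is 1-Lipschitz in $F$. Put $F_1=\omega_0+w_1$ and $w=w_1+d$ with $d\ge0$. Then

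$$\sqrt{4D\lambda(F)}\le\sqrt{F_1v(F_1)}+d\le\sqrt{(F_1+d)(v(F_1)+d)}\le\sqrt{Fw/a}.$$

So $2aD\lambda\le Fw/2$ for $w\ge w_1$, and the strict inequality extends to a neighborhood. Finally, $\Phi(w,p)-b=p\Sigma$. $\square$

We define the potential by $V'=p$. Its critical points are the roots. When there are three, the barriers are

$$S_i=V(w_2)-V(w_i),\qquad i=1,3.$$

Raising $\omega_0$ shortens $T$, raises $\Phi$, and therefore strictly lowers $p$. Hence $S_1$ decreases continuously to $0$ as $\omega_0\uparrow\omega_+$, while $S_3$ increases continuously from $0$ at $\omega_-$. There are thus unique drives

$$\omega_-<\omega_l<\omega_*<\omega_r<\omega_+\tag{14}$$

at which $S_1/S_3$ equals $2$, $1$ and $1/2$, respectively.

We write $w_*$ for the minimizer of $V$. It is unique except at $\omega_*$, where it jumps from $w_1$ to $w_3$.

### D. Switching and selection of the state

The prefactor of the switching times depends on the decay of the feedback within one interval. Define

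$$\dot\Phi=\mathbb E\Big[\frac{wT^2}2e^{qX}-\frac w{\sqrt{2D}}\int_0^Xe^{qx}dx\int_0^Tt\,dB_t\Big],\qquad \beta=-\frac{\dot\Phi+\frac12p'\,\partial_q^2\Phi}{\partial_q\Phi},\tag{15}$$

evaluated at $q=p(w)$. When there are three roots, put, for $i=1,3$,

$$\Theta_i=\frac{4\pi\tau\,\exp\big(\int_{w_i}^{w_2}\beta\,dw\big)}{w_i^2\sigma_i^2\sqrt{V''(w_i)|V''(w_2)|}}\;e^{\tau S_i},\qquad\mu_i=\frac{\Theta_i}{\Theta_1+\Theta_3}.\tag{16}$$

All coefficients are determined by the frozen oscillator.

**Theorem 2.** *Suppose that there are three roots, and let $\delta>0$ be small.*

*(i) Start the chain within $\delta$ of $w_i$. Let $H$ be the number of events until $W_n\ge w_3-\delta$ if $i=1$, or until $W_n\le w_1+\delta$ if $i=3$. Then $\mathbb EH\sim\Theta_i$, and $H/\Theta_i$ converges in law to a unit exponential variable.*

*(ii) For $i=1,3$, we have $\mu([w_i-\delta,w_i+\delta])\sim\mu_i$.*

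*For any number of roots, $\mu$ converges to the point mass at $w_*$ whenever this minimizer is unique.*

The proof is in Appendix B.

## IV. Effect of feedback on output variability

### A. Single intervals

The law of an IEI depends continuously on $(w,\varepsilon)$ and has uniform exponential tails, by Lemma 2 and monotonicity. Also $W_n-W_0\to0$ in probability for fixed $n$. Theorem 2 therefore gives, whenever $w_*$ is unique,

$$r\to1/m,\qquad C_v\to\sigma/m,\qquad\rho_n\to0,\tag{17}$$

with $m$ and $\sigma$ evaluated at $\omega_0+w_*$. For $a>a_c$, the limiting rate thus has exactly one jump, at $\omega_*$.

At $\omega_*$ the weights $\mu_i$ do not depend on $\tau$, and the limit is a mixture of two renewal sequences. With $\bar m=\mu_1m_1+\mu_3m_3$ and $\Delta=\mu_1\mu_3(m_1-m_3)^2$, we get

$$r\to\frac1{\bar m},\qquad C_v^2\to\frac{\mu_1\sigma_1^2+\mu_3\sigma_3^2+\Delta}{\bar m^2},\qquad \rho_n\to\frac\Delta{\mu_1\sigma_1^2+\mu_3\sigma_3^2+\Delta}$$

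for every fixed $n\ge1$. This justifies the two-state form used in Ref. [2] and supplies its weights.

### B. Fano factor

**Theorem 3.** *Fix $\omega_0>0$, $D>0$ and $0<a<1$, and let $\tau\to\infty$.*

*(a) Giant window. If $a>a_c$ and $\omega_l\le\omega_0\le\omega_r$, then*

$$\mathcal F\sim\frac{(m_1-m_3)^2}{\bar m^2}\,\frac{2\Theta_1^2\Theta_3^2}{(\Theta_1+\Theta_3)^3}\ \asymp\ \tau\,e^{\tau[2\min(S_1,S_3)-\max(S_1,S_3)]}.\tag{18}$$

*(b) Cusp. If $(\omega_0,a)=(\omega_c,a_c)$, then*

$$\mathcal F\sim\frac{3\,\mathcal I\,\tau}{2a_c^3\,v(F_c)\,|v'''(F_c)|},\qquad \mathcal I=\frac{\int_0^\infty e^{y^4}\operatorname{erfc}(y^2)^2\,dy}{\int_0^\infty e^{-y^4}dy}.\tag{19}$$

*(c) In all other cases,*

$$\mathcal F\to\frac{\sigma^2}{m^2(1-av')^2}\bigg|_{F=\omega_0+w_*}.\tag{20}$$

Inside the window but away from $\omega_*$, Eq. (17) still holds. The rate, $C_v$ and each individual $\rho_n$ then show no trace of the second state, although the sum of the $\rho_n$ is exponentially large.

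### C. Anti-coherence resonance

For slow feedback and $D=0$, the system is excitable and has no limit cycle when $\omega_0<\sqrt{1-a^2}$ [1]. Noise alone can move it into the giant window.

**Corollary.** *For every $0<a<1$ there are $D_0>0$ and an open interval of drives $\omega_0<\sqrt{1-a^2}$ with the following property. At $D=D_0$, $\mathcal F$ grows exponentially in $\tau$. At every sufficiently small or sufficiently large fixed $D$, it has a finite limit.*

*Proof.* By Eq. (5), $v$ decreases to $v_0=\sqrt{(F^2-1)_+}$ as $D\downarrow0$, uniformly on compact sets. Since $v_0$ has unbounded slope, $a_c(D)\to0$. As $D\to\infty$, the bound $v'<Z\le Z|_{F=0}\to1$ gives $a_c(D)\to1$. The function $a_c(D)$ is continuous because $v'''(F_c)\ne0$. Let $D_a$ be the smallest solution of $a_c(D)=a$.

At any point with $av'=1$, the bound $vv'<F$ gives $v<aF$. Together with $v>v_0$, this implies $F<F_a:=(1-a^2)^{-1/2}$. At $D=D_a$ the function $F-av(F)$ is strictly increasing, so

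$$\omega_c<F_a-av(F_a)<F_a-av_0(F_a)=\sqrt{1-a^2}.$$

For $D_0$ slightly below $D_a$, we have $a>a_c$ and both folds are close to this cusp. Hence $\omega_+<\sqrt{1-a^2}$. Choose $\omega_0\in(\omega_l,\omega_r)$ and apply Theorem 3(a).

For large $D$ we have $a<a_c$, and case (c) applies. For small $D$, suppose that the root is not unique and simple. Then $\omega_0\ge F-av(F)$ for some $F\in[F_c,F_a]$. Since $v'>1$ beyond $F_c$, we have $F\ge1-v(1)=1-o(1)$ as $D\to0$. This gives

$$\omega_0\ge\min_{F\ge1}(F-av_0)-o(1)=\sqrt{1-a^2}-o(1),$$

a contradiction. So case (c) applies again. $\square$

## V. Feedback-induced correlations

We now prove Theorem 3. An approximate solution of the Poisson equation is not enough by itself, because long correlations can amplify its error. Monotonicity allows us to bound that error by a small multiple of the quantity being computed.

### A. Summing the correlations

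For a square-integrable function $Y$ of $(W_0,T_0)$, define the seminorm

$$\|Y\|^2=\limsup_{n\to\infty}\frac1n\operatorname{Var}\sum_{k<n}Y(W_k,T_k).$$

The IEI covariances are summable by Lemma 6 in Appendix B, so $\mathcal F=r^2\|T_0\|^2$. That lemma provides a memory length $N$. It also shows that a continuous function $f$ of total variation $\mathrm{TV}(f)$ satisfies

$$\|f(W_0)\|^2\le CN\,\mathrm{TV}(f)\int|f(w)|(1+w)\,d\mu.\tag{21}$$

Fix a large $M$ and put $\bar W=\min(W_0,M)$. By monotonicity and Chebyshev's covariance inequality, increasing functions of $W_0$ and of $W_n$ have nonnegative covariance. Let $R$ have Lipschitz constant $l$ on $[0,M]$. Apply this fact to the pair of increasing functions $lw\pm R(w)$, in both orders, and add. We obtain Newman's inequality [17],

$$\|R(\bar W)\|\le l\,\|\bar W\|.\tag{22}$$

Let $Y$ be $T_0$ or $\bar W$, and let $f_\varepsilon(w)=\mathbb E(Y\mid W_0=w)$. Correspondingly, let $f(w)$ be $m(\omega_0+w)$ or $w$. By Lemma 2, $f_\varepsilon=f+O(\varepsilon)$ in $C^1[0,M]$.

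Suppose that $U$ is continuous, is constant beyond $M+1$, has total variation polynomial in $\tau$, and satisfies on $[0,M]$

$$f-(PU-U)=\text{const}+\hat f+R,\qquad\operatorname{Lip}(R)=o(1),\tag{23}$$

for some function $\hat f$. Let $\zeta_Y$ be $Y-U(W_1)$ minus its conditional mean given $W_0$. It is a martingale difference, so $\|\zeta_Y\|^2=\mathbb E\zeta_Y^2$. We have

$$Y=\zeta_Y+[U(W_1)-U(W_0)]+[f_\varepsilon-PU+U](W_0).$$

The middle term has seminorm zero. In the last term, replacing $W_0$ by $\bar W$ changes the seminorm by $o(1)$ if $M$ is large. This follows from Eq. (21), the tail bound (B1), and $\mathrm{TV}(PU)\le\mathrm{TV}(U)$. Equation (22) now gives

$$\Big|\,\|Y\|-\|\zeta_Y+\hat f(\bar W)\|\,\Big|\le o(1)\,\big(1+\|\bar W\|\big).\tag{24}$$

We first take $Y=\bar W$ and absorb the error, which is allowed because $\|\bar W\|<\infty$ for each large $\tau$. We then take $Y=T_0$.

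### B. Away from the cusp

Here $w_*$ is a simple root; at $\omega_*$ we take $w_*=w_1$. If there is no other root, put $\chi=0$. Otherwise let $\chi$ be a smooth monotone step function that vanishes near $w_*$ and equals $1$ near all other roots.

With three roots, let $w_j$ be the other minimum of $V$. Place the step so close to $w_2$ that $w_j$ is the unique minimizer of $V$ on $\operatorname{supp}\chi$.

Choose

$$\hat f=(f-f(w_*))\chi,\qquad U=\tau u,\qquad u'=\frac{(f-f(w_*))(1-\chi)}b.$$

The function $u$ is smooth on $[0,M+1]$, and Lemma 3(a) gives Eq. (23). Moreover $\mathbb E\zeta_Y^2=O(1)$. If $\mu$ concentrates at $w_*$, then $u'(w_*)=m'/b'$ for $Y=T_0$, and

$$\mathbb E\zeta_{T_0}^2\to\operatorname{Var}\big(T-u'(w_*)X\big)=\frac{\sigma^2}{(1-av')^2}.\tag{25}$$

Here we used $b'=-m-w_*m'$ and $w_*m'/m=-av'$.

If the other root is double, then $V-\min V$ is bounded below by a positive constant on $\operatorname{supp}\chi$. Lemma 4 and Eq. (21), with $N=e^{\eta\tau}$ and $\eta$ small, give $\|\hat f(\bar W)\|\to0$.

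With three roots, $N=(\Theta_1^{-1}+\Theta_3^{-1})^{-1}$, and we claim that

$$\|\hat f(\bar W)\|^2\sim2N\mu_1\mu_3\,[f(w_1)-f(w_3)]^2.\tag{26}$$

Extend $\hat f$ as a constant beyond $M$. Up to an error $O(\mu_j)$, the left side is

$$2\sum_{n\ge0}\int\hat f(w)\,[P^n\hat f(w)-\mu(\hat f)]\,d\mu(w).$$

Fix $A>0$. By Lemmas 4 and 6 and Theorem 2(ii), the terms with $n>AN$ contribute $O(N\mu_j/A)$. The region $|w-w_j|>\delta$ contributes $o(N\mu_j)$. It therefore suffices to show that, uniformly for $|w-w_j|\le\delta$,

$$\frac1N\sum_{n\le AN}[P^n\hat f(w)-\mu(\hat f)]=\hat f(w_j)(1-\mu_j)(1-e^{-A})+o(1).\tag{27}$$

At $\omega_*$, both $\Theta_i$ are of order $N$. By Lemma 5 and the strong Markov property, successive passages between the wells are asymptotically independent and exponential. Each spends an expected $o(N)$ steps outside any neighborhood of its starting minimum. The occupation measure thus converges to that of a two-state process with rates $N/\Theta_i$. These rates sum to $1$, which gives Eq. (27).

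Away from $\omega_*$, we have $\mu_j\to0$ and $N\sim\Theta_j$. Apply Lemma 5 to the passage from $w_j$ to a level just beyond $w_*$. At each later time, the probability of being in $\operatorname{supp}\chi$ is uniformly $o(1)$, by Eq. (B4). This again gives Eq. (27). Letting $A\to\infty$ proves Eq. (26).

Now $2N\mu_1\mu_3=2\Theta_1^2\Theta_3^2/(\Theta_1+\Theta_3)^3$. This tends to infinity on $[\omega_l,\omega_r]$ and to zero outside it.

In case (c), Eq. (24) gives first $\|\bar W\|=O(1)$ and then, with Eq. (25), the limit (20). In case (a), it gives first $\|\bar W\|^2=O(N\mu_1\mu_3)$ and then, with Eq. (26), the formula (18).

### C. At the cusp

Write $b=-\gamma(w-w_*)^3\tilde b(w)$, where $\tilde b>0$ is smooth and $\tilde b(w_*)=1$. The coefficient is $\gamma=\pi a|v'''|/(3v)$, evaluated at $F_c$. Put

$$\Sigma_c=\tfrac12w_*^2\sigma^2(F_c),\qquad\ell=(4\varepsilon\Sigma_c/\gamma)^{1/4},\qquad y=(w-w_*)/\ell.$$

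Let $h$ be smooth, and let $\Gamma$ satisfy $|\Gamma^{(k)}(y)|\le C(1+|y|)^{-k}$ for $0\le k\le3$. Take

$$U'=\frac{\tau^2\ell^2\,\Gamma(y)h(w)}{\Sigma_c\,\tilde b(w)}.$$

Lemma 3(a) yields

$$PU-U=\ell h\,(\Gamma'-4y^3\Gamma)+R,\qquad|R|\le C\ell^2,\quad|R'|\le C\ell.\tag{28}$$

Indeed, $R$ consists of the terms $\ell^2\Gamma$ and $\ell^2y\Gamma'$, multiplied by fixed smooth functions of $w$, and a remainder of $C^1$ norm $O(\varepsilon/\ell)$.

We first identify the law of $y$ by Stein's method, as in Ref. [18]. Let $\varphi$ be smooth and compactly supported, with mean $\bar\varphi$ under the density proportional to $e^{-y^4}$. Take $h=1$ and

$$\Gamma=e^{y^4}\int_{-\infty}^y(\varphi-\bar\varphi)e^{-x^4}dx.$$

This function satisfies the derivative bounds, as follows by integration by parts for large $|y|$. Integrating Eq. (28) against $\mu$ and using Eq. (B1) gives $\int\varphi(y)\,d\mu\to\bar\varphi$. So $y$ converges in law to this density.

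Next take

$$h=\frac{f-f(w_*)}{w-w_*},\qquad\Gamma=-\frac{\sqrt\pi}4e^{y^4}\operatorname{erfc}(y^2).$$

The derivative bounds hold again, and $\Gamma'-4y^3\Gamma=y$. Thus Eq. (23) holds with $\hat f=0$. One step changes $y$ by order $\varepsilon/\ell\to0$, and $\operatorname{Var}X=2\Sigma_c$ at $w_*$. Hence

$$\mathbb E\zeta_Y^2\sim\frac{2\tau^2\ell^4}{\Sigma_c}f'(w_*)^2\,\mathbb E\Gamma(y)^2\sim\frac{8\tau}\gamma f'(w_*)^2\,\frac{\pi\mathcal I}{16}.$$

Equation (24) gives $\|\bar W\|^2=O(\tau)$ and then $\|T_0\|^2\sim\mathbb E\zeta_{T_0}^2$. Using $m'/m=-1/(a_cv)$, we obtain Eq. (19). This completes the proof of Theorem 3. $\square$

## VI. Summary and discussion

For slow positive feedback with $0<a<1$, the noisy Adler oscillator has the same qualitative phase diagram at every noise strength. One cusp opens one bistable region. Within that region the stationary rate jumps along one curve, and the Fano factor diverges in a window around this curve. The barriers follow from the scalar equation (13), and the switching times from Eq. (16).

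These results also show what the self-consistent approximation of Refs. [1,2] does and does not determine. It lists the possible rates correctly, but the choice between them requires $V$, which involves the whole IEI distribution. Bistability alone does not imply giant variability: between each fold and the window, the Fano factor has the finite limit (20).

All limits are taken at fixed $(\omega_0,a,D)$. We have not treated weak noise at fixed $\tau$. In particular, the Corollary concerns the Fano factor, and it does not cover the finite-$\tau$ maximum of $C_v$ seen in the simulations of Ref. [1].

## Appendix A: Estimates for a single interval

Put $w_t=we^{-\varepsilon t}$ and $Q_\varepsilon(w,t)=\mathbb P(T_0>t\mid W_0=w)$. The value $\varepsilon=0$ gives the frozen oscillator.

**Lemma 2.** *For each $M$, the function $Q_\varepsilon(w,t)$ is smooth in $(w,\varepsilon)\in[0,M]\times[0,1]$. For every derivative $\partial$ in these variables, including order zero, and every $\eta>0$,*

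$$|\partial Q_\varepsilon(w,t)|\le C\exp\Big(\eta t-\int_0^t\lambda(\omega_0+w_s)\,ds\Big).$$

*Proof.* Let $\vartheta_F>0$ be the periodic ground state of $\mathcal H_F$. Then $\psi_F=e^{-(F\phi+\cos\phi)/2D}\vartheta_F$ is an eigenfunction of the frozen generator, with eigenvalue $-\lambda(F)$. For $\phi\le2\pi$ and $F\in[\omega_0,\omega_0+M]$, we have $\psi_F\ge c$ and $\partial_F\ln\psi_F\ge-C$. Since $F_t=\omega_0+w_t$ is nonincreasing, the process

$$\exp\Big(\int_0^t\lambda(F_s)\,ds-C(F_0-F_t)\Big)\psi_{F_t}(\phi_t)$$

is a positive supermartingale up to the event. This proves the bound for $Q_\varepsilon$.

Changing $(w,\varepsilon)$ shifts the noise by a deterministic function. By the Cameron–Martin formula, $\partial Q_\varepsilon$ is the expectation of $\mathbf 1_{T_0>t}$ times a polynomial in Wiener integrals. Each $L^k$ norm of this polynomial grows at most polynomially in $t$. Hölder's inequality with large $k$ completes the proof. $\square$

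Let $I\subset(0,\infty)$ be a compact interval on which $p$ is defined and whose interior contains all roots. We keep $V$ on $I$ and continue it smoothly to $[0,\infty)$, so that $q=V'$ satisfies $wq>-\lambda(\omega_0+w)$ and

$$q<0,\ \ \Phi(w,q)\ge0\ \text{ left of }I;\qquad 0<q\le\tfrac12,\ \ \Phi(w,q)\le0\ \text{ right of }I.\tag{A1}$$

This is possible for a suitable $I$, because $\Phi$ increases with $q$ and $\Phi(w,0)=b$. From now on, $\Phi$, $\Phi_q=\partial_q\Phi$, $\Sigma$ and $\beta$ are evaluated with $q(w)$ in place of $p(w)$. The functions $\Phi_q$ and $\Sigma$ are positive, and $\Phi=0$ on $I$.

**Lemma 3.** *Let $U'=g$ on $[0,M+1]$. The following expansions hold uniformly on $[0,M]$.*

*(a) For a fixed smooth function $b_1$,*

$$PU-U=\varepsilon bg+\varepsilon^2\big(\tfrac12\mathbb EX^2\,g'+b_1g\big)+\varepsilon^3R,\qquad\|R\|_{C^1}\le C\|g\|_{C^3}.$$

*(b) If $g=Ae^{\tau V}$ with $A$ fixed and smooth, then*

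$$PU-U=\varepsilon e^{\tau V}\big[A\Phi+\varepsilon\Phi_q(A'-\beta A)+O(\varepsilon^2)\big].$$

*(c) If $g'=(\tau q+\tilde\beta)g+\tau^2k$ with $\tilde\beta,k$ fixed and smooth, then, uniformly over all solutions $g$,*

$$PU-U=\varepsilon g\big[\Phi+\varepsilon\Phi_q(\tilde\beta-\beta)+O(\varepsilon^2)\big]+k\Sigma+O(\varepsilon).$$

*For fixed $\eta>0$, the last expansion remains valid at $w$ if $g$ is set to zero below any level not exceeding $w-\eta$.*

*Proof.* Put $X_\varepsilon=\tau(W_1-w)$. Equation (2) gives

$$\begin{aligned}PU(w)-U(w)&=\varepsilon\,\mathbb E\int_0^{X_\varepsilon}g(w+\varepsilon x)\,dx\\&=\varepsilon\int_0^\kappa g(w+\varepsilon x)\,dx-\varepsilon\int_0^\infty Q_\varepsilon(w,t)\,w_t\,g(w_t+\varepsilon\kappa)\,dt.\end{aligned}\tag{A2}$$

Taylor's theorem in $\varepsilon$ and Lemma 2 prove (a).

For (b), insert $g=Ae^{\tau V}$ and factor out $e^{\tau V(w)}$. For (c), insert

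$$g(w')=g(w)E(w',w)+\tau^2\int_w^{w'}E(w',u)k(u)\,du,$$

where $E(w',u)=\exp\big(\tau[V(w')-V(u)]+\int_u^{w'}\tilde\beta\big)$. For $u$ between $w$ and $w_t+\varepsilon\kappa$,

$$\tau[V(w_t+\varepsilon\kappa)-V(u)]\le C+\int_0^tw_s\max(-q(w_s),0)\,ds.$$

Since $wq>-\lambda$, Lemma 2 bounds the resulting integrands by $Ce^{-ct}$, after factoring out $e^{\tau V(w)}$, $g(w)$ or $\tau$, respectively. The same bound holds for their $\varepsilon$-derivatives, because these introduce only powers of $t$. We may therefore expand under the integral.

The coefficients follow from

$$e^{\tau[V(w+\varepsilon x)-V(w)]}=e^{qx}\big(1+\tfrac12\varepsilon q'x^2+\dots\big)$$

and from

$$\partial_\varepsilon\,\mathbb E\int_0^{X_\varepsilon}e^{qx}dx\,\Big|_{\varepsilon=0}=\dot\Phi.$$

In Eq. (15), the first term of $\dot\Phi$ comes from $X_\varepsilon=\kappa-wT_0+\frac12\varepsilon wT_0^2+\dots$, and the second from the Cameron–Martin density. The source term in (c) gives $k\Sigma$ at leading order.

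Finally, values of $g$ below $w-\eta$ enter Eq. (A2) only for $t\ge c\tau$. Their contribution is $O(e^{-c\tau})(1+|g(w)|)$. $\square$

## Appendix B: Stationary law and passage times

### 1. Stationary law

Integrating Eq. (1) over one interval gives

$$X_\varepsilon=\kappa-2\pi+\int_0^{T_0}(\omega_0-\sin\phi)\,dt+\sqrt{2D}\,B_{T_0}.$$

As $w\to\infty$, we have $T_0\to0$ uniformly in $\varepsilon\le1$. Also $X_\varepsilon\le\kappa<2\pi$. So there are $\theta<1$ and $M_0>\max I$ such that $\mathbb Ee^{X_\varepsilon}\le\theta$ for $w\ge M_0$.

The chain is Feller, so this bound yields an invariant law. It also gives, for every invariant law $\mu$,

$$Pe^{\tau w}\le\theta e^{\tau w}+Ce^{\tau M_0},\qquad\int e^{\tau w}d\mu\le Ce^{\tau M_0}.\tag{B1}$$

By Jensen's inequality, $\mathbb EX_\varepsilon\le\ln\theta$ above $M_0$. The mean time to reach $[0,M_0]$ from $w$ is therefore at most $C\tau w$.

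**Lemma 4.** *For every nonempty closed set $E\subset[0,\infty)$ and every invariant law $\mu$,*

$$\int_E(1+w)^2d\mu\le\exp\big(-\tau[\inf_EV-\min V]+o(\tau)\big).$$

*Proof.* Fix a large $M$, a small $\delta$ and a minimizer $w_*$. Choose a smooth $A_0$ on $[0,M+1]$ with $A_0'=-1$ outside $[w_*-\delta,w_*+\delta]$. Take it negative to the left of this interval and positive to the right.

Put $A=A_0e^{\int\beta}$ and $U'=Ae^{\tau V}$, with $U$ constant beyond $M+1$. By Eq. (A1), $A\Phi\le0$. Lemma 3(b) then gives, on $[0,M]$,

$$PU-U\le\varepsilon^2e^{\tau V}\big(-c+C\,\mathbf 1_{|w-w_*|\le\delta}\big).$$

Integrate this using $\mu(PU-U)=0$. The region $w>M$ contributes at most $C\exp[\tau(C_0+M/2-M+M_0)]$, with $C_0$ independent of $M$, by Eqs. (A1) and (B1). For large $M$ we obtain

$$\int_{[0,M]}e^{\tau V}d\mu\le C\exp\Big(\tau\max_{|w-w_*|\le\delta}V\Big).$$

Combine this with Eq. (B1), and take $M$ large and $\delta$ small. $\square$

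### 2. Passage times

For $x,y$ in the interior of $I$, define

$$H^y=\min\{n\ge0:W_n\ge y\},\qquad H_x=\min\{n\ge0:W_n\le x\}.$$

**Lemma 5.** *(a) Uniformly for $w\le M_0$,*

$$\ln\mathbb E_wH^y\le\tau\max_{u\le u'\le y}[V(u')-V(u)]+o(\tau),$$

$$\ln\mathbb E_wH_x\le\tau\max_{x\le u'\le u}[V(u')-V(u)]+o(\tau).$$

*(b) Suppose that there are three roots, that $\delta$ is small, and that $|x-w_1|\le\delta$ and $|y-w_3|\le\delta$. Let $f\ge0$ be bounded and continuous. Uniformly for $w\le w_1+\delta$,*

$$\Theta_1^{-1}\,\mathbb E_w\sum_{n<H^y}f(W_n)\to f(w_1),\tag{B2}$$

*and $H^y/\Theta_1$ converges in law to a unit exponential variable. The same holds for $H_x$, $\Theta_3$ and $f(w_3)$, uniformly for $w_3-\delta\le w\le M_0$. The corresponding upper bounds on the expectations hold for all $w\le M_0$.*

*Proof.* For the upward passage, take

$$U'(w)=g(w)=\tau^2\int_0^wE(w,u)k(u)\,du,$$

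with $E$ as in the proof of Lemma 3. Fix a small $\eta>0$.

For an upper bound, choose $\tilde\beta=\beta+\eta$ and $k\Sigma\ge f+\eta$. Since $\Phi\ge0$ below $y$, Lemma 3(c) gives $PU-U\ge f+\eta/2$ there. Optional stopping yields

$$\mathbb E_w\sum_{n<H^y}\big(f(W_n)+\eta/2\big)\le U(y+\varepsilon\kappa)-U(w).$$

For a lower bound, choose $\tilde\beta=\beta-\eta$ and $k\ge0$ supported in $I$, with $k\Sigma\le f$. Then $g\Phi=0$ below $y$, so $PU-U\le f+C\varepsilon$. Hence

$$\mathbb E_w\sum_{n<H^y}\big(f(W_n)+C\varepsilon\big)\ge U(y)-U(w).$$

The right sides are double integrals, and the upper bound gives (a). In case (b), the exponent $V(u')-V(u)$ has a unique nondegenerate maximum at $(u,u')=(w_1,w_2)$. Laplace's method gives

$$\frac{2\pi\tau\,k(w_1)\exp\big(\int_{w_1}^{w_2}\tilde\beta\big)}{\sqrt{V''(w_1)|V''(w_2)|}}\;e^{\tau S_1}\,(1+o(1)).\tag{B3}$$

In both bounds, $k(w_1)\Sigma(w_1)$ can be chosen within $2\eta$ of $f(w_1)$. Since $\Sigma(w_1)=w_1^2\sigma_1^2/2$, letting $\eta\to0$ proves Eq. (B2).

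For the downward passage, take

$$g(w)=\tau^2\int_w^{M+1}E(w,u)k(u)\,du.$$

This solves the equation of Lemma 3(c) with source $-k$. Set $g=0$ below $x-\eta$ and above $M+1$. Use the same choices of $k$, with the two signs of $\eta$ in $\tilde\beta$ exchanged. On $(x,M]$ we then obtain $PU-U\le-f-\eta/2$ and $PU-U\ge-f-C\varepsilon$, respectively.

To cover $w>M$, replace $U$ by $U+e^{\tau(w-M_0-1)}$ in the first case and by $U-e^{\tau(w-M_0-1)}$ in the second. The oscillation of $U$ is at most $C\tau^2e^{C_0\tau}$, with $C_0$ independent of $M$, because $V$ increases to the right of $I$. For large $M$, Eq. (B1) therefore extends both drift inequalities to all $w>x$, up to an error $O(e^{-\tau})$. The added term is at most $1$ at the starting point. Optional stopping and Laplace's method now apply as before.

It remains to prove the exponential law. Let $(H,\Theta)$ denote either passage, fix $0<s<1$, and put $\psi(w)=\mathbb E_w(1-s/\Theta)^H$. The Markov property gives

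$$1-\psi(w)=\frac s{\Theta-s}\,\mathbb E_w\sum_{n<H}\psi(W_n).$$

Let $\psi_-$ and $\psi_+$ be the infimum and supremum of $\psi$ over the allowed starting points. By Eq. (B2) and its downward analogue, the expected time spent outside this set is $o(\Theta)$. Hence

$$1-\psi_-\le s\psi_++o(1),\qquad 1-\psi_+\ge s\psi_--o(1).$$

Both $\psi_\pm$ therefore tend to $1/(1+s)$, which proves the claim. $\square$

### 3. Loss of memory

With three roots, put $N=(\Theta_1^{-1}+\Theta_3^{-1})^{-1}$. Otherwise put $N=e^{\eta\tau}$, for any fixed $\eta>0$. Define

$$d_n(w)=\sup_u\big|\mathbb P_w(W_n\le u)-\mu([0,u])\big|.$$

**Lemma 6.** *For large $\tau$, we have $d_n(w)\le C\min\{1,N^2(1+w)^2/n^2\}$. In particular, $\mu$ is unique and ergodic.*

*Proof.* Take $x=w_*-\delta$ and $y=w_*+\delta$. At $\omega_*$, take $x=w_1-\delta$ and $y=w_3+\delta$ instead. Lemma 4 gives $\mu([x,y])\to1$. For small $\delta$, Lemma 5 and the descent estimate after Eq. (B1) bound $\mathbb E_wH^y$ and $\mathbb E_wH_x$ by $CN(1+w)$.

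Monotonicity and invariance give, for all $n$ and $u$,

$$\mathbb P_w(W_n\le u)\le\frac{\mu([0,u])}{\mu([0,y])}\quad(w\ge y),\qquad \mathbb P_w(W_n>u)\le\frac{\mu((u,\infty))}{\mu([x,\infty))}\quad(w\le x).\tag{B4}$$

Applying these bounds after the hitting times yields

$$d_n(w)\le\mathbb P_w\big(\max(H^y,H_x)>n\big)+o(1).$$

So $d_n(w)\le1/8$ for $n\ge C_1N(1+w)$, with a suitable constant $C_1$.

We now use an order-reversal argument, as in Ref. [19]. Run independent copies $W,W'$ from $w<w'$. Divide time into rounds of length $\lceil C_1N(1+W+W')\rceil$, using the positions at the start of each round. At the end of a round, $W$ is at or above a median of $\mu$ and $W'$ is at or below it with conditional probability at least $(3/8)^2>1/8$.

By Eq. (B1), the conditional second moments of the end positions are bounded by a constant. Minkowski's inequality therefore shows that the first time $n_0$ with $W_{n_0}\ge W'_{n_0}$ satisfies

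$$\mathbb En_0^2\le CN^2(1+w+w')^2.$$

For increasing $f$ with values in $[0,1]$, monotonicity gives

$$0\le P^nf(w')-P^nf(w)\le\mathbb P(n_0>n).$$

Apply Markov's inequality and integrate one starting point against $\mu$. $\square$

For continuous $f$ of bounded variation, $|P^nf(w)-\mu(f)|\le\mathrm{TV}(f)\,d_n(w)$. Summing over $n$ gives Eq. (21). Applying the same bound to the bounded monotone function $w\mapsto\mathbb E_wT_0$ shows that the IEI covariances are summable.

### 4. Proof of Theorem 2

Part (i) is contained in Lemma 5. The final assertion follows from Lemma 4.

For (ii), take $x=w_1+\delta$ and $y=w_3-\delta$, and split a stationary trajectory into alternating upward and downward passages. The set $[0,x]$ is visited only during upward passages, and $[y,M_0]$ only during downward ones. By Lemma 5, the conditional mean numbers of visits per passage are $(1+o(1))\Theta_1$ and $(1+o(1))\Theta_3$, uniformly in the past.

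For fixed $\tau$, these numbers have uniformly geometric tails, by the Markov property and the uniform bounds on their means. The martingale law of large numbers and the ergodic theorem give

$$\frac{\mu([0,x])}{\mu([y,M_0])}\sim\frac{\Theta_1}{\Theta_3}.$$

By Lemma 4, the two masses add up to $1-o(1)$. They are therefore asymptotic to $\mu_1$ and $\mu_3$. Finally, $\mu_i\asymp e^{-\tau[V(w_i)-\min V]}$. So Lemma 4 shows that the part of each set outside a neighborhood of $w_i$ has mass $o(\mu_i)$. $\square$
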